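# The critical margin for grouping predictors via network-wide metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Vidyashankar and McElroy (2024) group the active predictors of a sparse linear model by repeatedly removing those whose network-wide metric is within $\tau$ of the largest remaining one. For a fixed model, they show that sequential testing finds these groups consistently. We determine the margin between groups at which recovery becomes possible, including its exact constant. The numbers of predictors, active predictors ($q$) and groups ($K$), and the error probability $\alpha$, may all vary with the sample size. In units of the noise level, the critical margin is $c(\kappa)\sqrt{2\log(q/\alpha)}$, where $\kappa=\log(K/\alpha)/\log(q/\alpha)$. The explicit function $c$ has three phases and rises from $2$ to $2\sqrt2$. A new sequential algorithm attains this bound without knowing $K$ or the margin, whereas the original testing rule needs a constant of at least $3$.

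**Keywords:** Implicit network, Supervised clustering, Exact recovery, Minimax separation.

## 1. Introduction

When many predictors are associated with a response, it is useful to report them in groups of comparable association. Park, Vidyashankar and McElroy (2024), hereafter PVM, do this through a weighted network on the active predictors. Each predictor receives a network-wide metric (NWM), such as its degree centrality. The first cluster consists of the predictors within $\tau$ of the largest metric. It is removed, and the construction is repeated.

The main result of PVM, their Theorem 8, states that a sequence of $t$-tests recovers these clusters with probability tending to one. In that theorem the model and $\tau>0$ are fixed, and the number of clusters is supplied. It gives no error bound and does not say how much separation is needed. We answer these questions and identify the best possible procedure to first order.

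Several related problems have been studied. Ke, Fan and Wu (2015), Wang et al. (2024) and Behdin et al. (2026) give separation conditions, up to constants, for recovering groups of *equal* regression coefficients. Butucea et al. (2018) find exact constants for separating Gaussian means from a *known* level. The first cluster of PVM is the set of all $\tau$-good arms in a bandit problem, which Mason et al. (2020) and Al Marjani, Kocák and Garivier (2022) study under adaptive sampling.

The present problem differs from these in that the members of a cluster need not be equal, each boundary is determined by an unknown maximum, and the number of boundaries may diverge. We know of no earlier minimax result for it.

We make three contributions. First, we give a clustering algorithm with a finite-sample guarantee for every $\tau\ge0$ and an unknown number of clusters. Consistency in the setting of PVM is a corollary. Second, we find the exact critical margin for Gaussian scores, and show that no calibration of the PVM tests reaches it. Third, we establish the same constant in high-dimensional regression, for every nonconstant smooth symmetric weight function.

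Section 2 defines the clusters and their margin. Section 3 presents the algorithm, and Section 4 contains the optimality results. Section 5 concludes. The regularity conditions are in Appendix A and the proofs are in Appendix B.

## 2. Network and network-wide metrics

Consider the linear model $\boldsymbol Y=\boldsymbol X\boldsymbol\beta+\boldsymbol\epsilon$ with $n$ observations and $p$ predictors. Let $\mathcal S=\{j:\beta_j\ne0\}$ and $q=|\mathcal S|\ge2$. For a symmetric function $f$, the implicit network on $\mathcal S$ has weights $w_{ij}=f(\beta_i,\beta_j)$. The degree centrality of $i\in\mathcal S$ is
$$D_i=\sum_{j\in\mathcal S\setminus\{i\}}f(\beta_i,\beta_j).$$
PVM also consider weights that are functions of partial correlations. Section 3 applies to both choices.

**Definition 1.** Let $\tau\ge0$. Given $\mathcal C_1,\dots,\mathcal C_{k-1}$, let $D_k^*$ be the largest metric among the remaining vertices. The **cluster** $\mathcal C_k$ consists of the remaining vertices with $D_i\ge D_k^*-\tau$. Let $K(\boldsymbol D)$ be the number of clusters. The **margin** is
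$$\Delta(\boldsymbol D)=\min_{k<K(\boldsymbol D)}(D_k^*-D_{k+1}^*)-\tau,$$
with $\Delta(\boldsymbol D)=\infty$ if there is only one cluster.

Every vector has a positive margin. We place no restriction on the cluster sizes or on the positions of the metrics within a cluster. A procedure *fails* unless it returns exactly $\mathcal C_1,\dots,\mathcal C_{K(\boldsymbol D)}$.

For $q\ge3$, the clustering coefficient is $C_i=(\sum_{j\neq k}w_{jk}-2D_i)/\{(q-1)(q-2)\}$. Its clusters are those of $-\boldsymbol D$ with $\tau$ rescaled. We never use positivity of $f$, so replacing $f$ by $-f$ covers this metric as well.

## 3. Detection of the clusters

### 3.1 The separation function

For $0\le B\le A$, define
$$H(A,B)=\max\{x+y:\ x,y\ge0,\ y\le B,\ x^2+y^2\le A^2\},$$
$$\Psi(A,B)=\max\{2A,\ H(A,B)+\sqrt2\,B\}.$$
The maximum defining $H$ is attained at $y=\min(B,A/\sqrt2)$. Both functions are homogeneous of degree one and nondecreasing in each argument.

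For $0<\alpha\le1/2$ and $1\le K\le q$, put
$$a=\sqrt{2\log(q/\alpha)},\qquad b=\sqrt{2\log(K/\alpha)},\qquad \kappa=b^2/a^2 .$$
Then $\Psi(a,b)=c(\kappa)\,a$, where
$$
c(\kappa)=\begin{cases}
2, & 0\le\kappa\le\kappa_0,\\
(1+\sqrt2)\sqrt\kappa+\sqrt{1-\kappa}, & \kappa_0\le\kappa\le 1/2,\\
\sqrt2\,(1+\sqrt\kappa), & 1/2\le\kappa\le1.
\end{cases}\tag{1}
$$
Here $\kappa_0\approx0.212$ is the point at which the first two expressions agree.

### 3.2 Sequential comparison of gaps

Let $Z_i$ be an estimate of $D_i$, which we call a *score*. A *gap* is a connected component of $\mathbb R\setminus\{Z_i:i\in\mathcal S\}$, and $|G|$ denotes the length of a gap $G$.

The algorithm looks for the gap at which the current cluster ends. A crowd of vertices with nearly equal metrics can send a score far from its target. Such a crowd also fills an interval with scores, and this can be seen in the lengths of the nearby gaps.

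**Algorithm 1.** The inputs are the scores, $\tau$, $\alpha$, a scale $\hat s>0$ and a tolerance $\eta\ge1$.

**Step 1.** Set $\rho^2=26\eta(a+\eta)$, $A=\hat s\sqrt{a^2+\rho^2}$ and $\gamma=4\hat s\eta$. Let $\hat N$ be the least number of closed intervals of length $\tau+2A$ that cover the scores. Set $\hat K=\min(2\hat N,q)$ and $B=\hat s\sqrt{2\log(\hat K/\alpha)+\rho^2}$.

**Step 2.** Let $M$ be the largest remaining score. The candidates are the gaps below $M$ that are longer than $\gamma$, including the unbounded one.

**Step 3.** While two or more candidates remain, take any two of them, $G$ below $G'$. Let $[z,z']$ be the interval between them. Keep one and discard the other, as follows.

- (i) If $z'-z+\min(|G|,|G'|)\le B$, keep the longer gap.
- (ii) Otherwise, keep $G$ if $(z+z')/2\ge M-\tau-H(A,B)$, and keep $G'$ if not.

**Step 4.** The remaining vertices with scores above the surviving gap form the next cluster. Remove them, and return to Step 2 unless no vertex is left.

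The algorithm takes $O(q^2)$ operations. Our first result bounds its failure probability.

**Theorem 1.** Let $\boldsymbol Z=\boldsymbol D+s\boldsymbol\xi+\boldsymbol r$, where $s>0$, $\boldsymbol\xi\sim N(\boldsymbol 0,\boldsymbol I_q)$, and $\boldsymbol r$ is an arbitrary random vector. Fix $\tau\ge0$, $0<\alpha\le1/2$ and $\eta\ge1$, and compute $b$ with $K=K(\boldsymbol D)$. There is an event of probability at least $1-\alpha$ on which Algorithm 1 recovers all the clusters whenever
$$\|\boldsymbol r\|_\infty\le s\eta,\qquad \hat s\ge s,\qquad \Delta(\boldsymbol D)\ge\hat s\Big\{\Psi(a,b)+19\sqrt{\eta(a+\eta)}\Big\}.\tag{2}$$
The scale $\hat s$ may depend on the data.

Since $\boldsymbol r$ may depend on $\boldsymbol\xi$, the theorem also applies to non-Gaussian scores.

**Corollary 1.** Fix the model and $\tau\ge0$. Suppose that $P(\hat{\mathcal S}=\mathcal S)\to1$ and that, on this event, $\hat{\boldsymbol D}-\boldsymbol D=O_P(n^{-1/2})$. Apply Algorithm 1 to $\hat{\boldsymbol D}$ with $\hat s=n^{-1/2}$, $\alpha_n\to0$ and $\eta_n\to\infty$, where $\eta_n^2+\log(1/\alpha_n)=o(n)$. Then the clusters and their number are recovered with probability tending to one.

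The hypotheses are supplied by Theorems 1, 2 and 4 of PVM, for both types of weights. Thus the conclusion of their Theorem 8 holds without knowledge of $K$. It also holds at $\tau=0$, the value used in their data analyses. Some upper limit on $\log(1/\alpha_n)$ is needed in their theorem too, because a test whose critical value has larger order than $\sqrt n$ has no power.

## 4. The critical margin

### 4.1 Gaussian scores

Suppose first that $\boldsymbol Z\sim N(\boldsymbol D,s^2\boldsymbol I_q)$ with $s$ known. Let $\Delta^*$ be the infimum of those $\Delta$ for which some procedure fails with probability at most $\alpha$ at every $\boldsymbol D$ with $K(\boldsymbol D)\le K$ and $\Delta(\boldsymbol D)\ge\Delta$. Procedures may be randomized.

**Theorem 2.** Along any sequence with $2\le K\le q$, $\alpha\le1/2$, $q/\alpha\to\infty$ and $\tau\ge2sa$,
$$\Delta^*=(1+o(1))\,c(\kappa)\,s\sqrt{2\log(q/\alpha)} .$$
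Algorithm 1 with $\hat s=s$ and $\eta=1$ attains this bound.

For example, if $\alpha$ is fixed, the constant is $2$ for $K\le q^{0.21}$ and $2\sqrt2$ for $K\asymp q$. If $q$ is fixed and $\alpha\to0$, then $\Delta^*\sim4s\sqrt{\log(1/\alpha)}$.

In this model all differences have the same standard error. The PVM tests, applied from the largest score, therefore produce a first cluster of the form
$$\{j:\ \max_iZ_i-Z_j\le\tau+t\},\tag{3}$$
where $t$ is determined by the test level.

**Proposition 1.** Fix $\alpha$ and $\theta\in(0,1)$, and let $q\to\infty$. For any nonrandom sequence $t$, there are vectors with $K(\boldsymbol D)\le2$ and $\Delta(\boldsymbol D)\ge(3-\theta)sa$ at which rule (3) fails with probability tending to one.

Since $c(\kappa)\le2\sqrt2<3$, this rule is suboptimal for every $K\ge2$. Computing the scores from half of the sample, as PVM do, costs a further factor of $\sqrt2$.

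### 4.2 Post-selection estimators

In regression, the estimated metrics are correlated, have unequal variances, and are nonlinear in $\hat{\boldsymbol\beta}$. We work under the conditions of Appendix A. There the nonzero coefficients lie in a compact set $I$, the error variance is $\sigma^2$, and the eigenvalues of the design covariance are at least $\lambda$. Set
$$L=\max_{I\times I}|\partial_1f|,\qquad s_*=\frac{qL\sigma}{\sqrt{n\lambda}} .$$

We construct the scores from the whole sample. Let $\hat{\mathcal S}$ consist of the coordinates at which the Lasso exceeds $\min_{x\in I}|x|/2$ in absolute value. The Lasso criterion is $\|\boldsymbol Y-\boldsymbol X\boldsymbol\beta\|_2^2/(2n)+\mu\|\boldsymbol\beta\|_1$, where $\mu=C\sqrt{\log(p/\alpha)/n}$ and $C\ge6\sigma\sqrt\Lambda$ is any constant. In the rest of the construction, $q$ stands for $|\hat{\mathcal S}|$.

Fit least squares on $\hat{\mathcal S}$. This gives $\hat{\boldsymbol\beta}$, the residual variance $\hat\sigma^2$ and the plug-in metrics $\hat{\boldsymbol D}$. Let $\boldsymbol\Omega=(\boldsymbol X_{\hat{\mathcal S}}'\boldsymbol X_{\hat{\mathcal S}})^{-1}$, and let $\omega$ be its largest eigenvalue. Let $\hat\ell_i$ be $\sum_{j\ne i}\partial_1f(\hat\beta_i,\hat\beta_j)$, truncated to $[-qL,qL]$.

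We equalize the noise by drawing
$$\boldsymbol Z\sim N\Big(\hat{\boldsymbol D},\ \hat\sigma^2\big\{q^2L^2\omega\boldsymbol I-\operatorname{diag}(\hat{\boldsymbol\ell})\,\boldsymbol\Omega\operatorname{diag}(\hat{\boldsymbol\ell})\big\}\Big).\tag{4}$$
For a small constant $\delta>0$, we then run Algorithm 1 at level $\alpha/2$, with $\hat s=(1+\delta)qL\hat\sigma\sqrt\omega$ and $\eta=\max(1,\delta a)$.

Our main result shows that this procedure is minimax optimal, including the constant.

**Theorem 3 (Critical margin for the implicit network).** Assume (R1)–(R4) and fix $\theta\in(0,1)$.

**[1]** There is $\delta>0$ such that the following holds for all large $n$, uniformly in $\tau\ge0$, $\boldsymbol\beta$ and the design covariance. If $K(\boldsymbol D)\le K$ and
$$\Delta(\boldsymbol D)\ge(1+\theta)\,c(\kappa)\,qL\sigma\sqrt{\frac{2\log(q/\alpha)}{n\lambda}},$$
then the procedure fails with probability at most $\alpha$. It uses neither $K$ nor the margin.

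**[2]** Assume also (R5) and that the errors are i.i.d. Gaussian. For all large $n$, every procedure fails with probability greater than $\alpha$ at some model with $K(\boldsymbol D)\le K$ and
$$\Delta(\boldsymbol D)\ge(1-\theta)\,c(\kappa)\,qL\sigma\sqrt{\frac{2\log(q/\alpha)}{n\lambda}} .$$
This remains true if $\mathcal S$, $\sigma$ and the design covariance are known.

## 5. Concluding remarks

The margin needed to recover the clusters of PVM is governed by the function (1). When there are few clusters, the hardest case consists of two crowds facing each other across a boundary, and the unknown maxima cost nothing to first order. Beyond $\kappa_0$, the hardest case is a cluster whose largest member may be concealed in a crowd.

The exact constant in regression is proved for regression weights and Gaussian covariates. For partial correlation weights we obtain Theorem 1 and Corollary 1, but no exact constant. The lower bounds require $\tau$ to be at least of the order of the critical margin. We have not optimized the numerical constants in the lower-order term of (2).

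## Appendix A. Regularity conditions and assumptions

**(R1)** The function $f$ is symmetric and continuously differentiable on $\mathbb R^2$. The nonzero coefficients lie in $I$, a finite union of nondegenerate compact intervals with $0\notin I$. Also $L>0$.

**(R2)** The rows of $\boldsymbol X$ are i.i.d. $N(\boldsymbol 0,\boldsymbol\Sigma)$, with $\lambda_{\min}(\boldsymbol\Sigma)\ge\lambda$ and $\max_j\Sigma_{jj}\le\Lambda$, where $0<\lambda\le\Lambda$.

**(R3)** The vector $\boldsymbol\epsilon$ is independent of $\boldsymbol X$. For every fixed $t>0$,
$$P\big(\,|\|\boldsymbol\epsilon\|_2^2/(n\sigma^2)-1|>t\,\big)=o(\alpha).$$

**(R4)** The quantities $f,I,\lambda,\Lambda,\sigma$ are fixed. As $n\to\infty$, we have $q\to\infty$, $\alpha\le1/2$ and $q\log(p/\alpha)=o(n)$.

**(R5)** $3\le K\le q$, $\ \tau\ge3s_*a$, $\ \tau=o(q)$ and $K\tau=O(q)$.

Under (R4), Gaussian errors satisfy (R3). If $\alpha$ is fixed, so do i.i.d. centered errors from any fixed law with variance $\sigma^2$.

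The metrics are $O(q)$, so every model satisfies $K(\boldsymbol D)\tau=O(q+\tau)$. For fixed $\tau>0$ and $n\gg q^2\log(q/\alpha)$, condition (R5) allows every $K$ between $3$ and $q$. Hence all three phases of (1) occur.

## Appendix B. Proofs

Let $\varphi$ and $\bar\Phi$ denote the standard normal density and upper tail. For $z\ge0$ we use $\varphi(z+1)\le\bar\Phi(z)\le e^{-z^2/2}/2$.

We also use the following implication:
$$A^2\le a^2+\rho^2,\quad B^2\le b^2+\rho^2\quad\Longrightarrow\quad\Psi(A,B)\le\Psi(a,b)+2\sqrt2\rho.\tag{5}$$
To see it, take $(x,y)$ feasible for $H(A,B)$. Subtract a total of $\min(\rho^2,x^2+y^2)$ from the two squares, starting with $y^2$. The resulting point is feasible for $H(a,b)$, and $x+y$ has decreased by at most $\sqrt2\rho$. Together with $A\le a+\rho$ and $B\le b+\rho$, this gives (5).

### Proof of Theorem 1

The proof has a deterministic step and a probabilistic step. Write $e_i=Z_i-D_i$, $K=K(\boldsymbol D)$ and $\Delta=\Delta(\boldsymbol D)$. Fix $v_k\in\mathcal C_k$ with $D_{v_k}=D_k^*$, and put $e_{v_0}=\xi_{v_0}=0$.

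Call a vertex *extreme* if its score is the largest or the smallest in its cluster. Given a radius $R_j\ge0$ for each extreme $j$, define
$$E_j=\sqrt{(e_j^2-R_j^2)_+}.$$
Note that $|e_j|\le R_j+E_j$. Consider the following conditions, in which $j\in\mathcal C_k$ ranges over the extreme vertices.

- **(E1)** $|e_i|\le A$ for all $i$.
- **(E2)** No gap longer than $\gamma$ meets $(D_j-R_j,D_j+R_j)$.
- **(E3)** $E_j^2+e_i^2\le A^2$ for all $i\ne j$ in $\mathcal C_{k-1}\cup\mathcal C_k\cup\mathcal C_{k+1}$.
- **(E4)** $E_j^2+e_{v_{k-1}}^2\le B^2$.

These conditions remain true when $A$, $B$ or $\gamma$ is increased.

**Lemma 1.** If (E1)–(E4) hold with $B\le A$, and $\Delta>\Psi(A,B)+\gamma$, then Steps 2–4 recover all the clusters.

*Proof.* Write $H=H(A,B)$. By (E3) and (E4), every pair covered by (E3) satisfies
$$E_j+|e_i|\le H.\tag{6}$$
By (E1), each score in $\mathcal C_k$ exceeds each score in a later cluster by at least $\Delta-2A>\gamma$.

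Suppose that the first $k-1$ clusters have been removed correctly. Let $j$ have the smallest score in $\mathcal C_k$, and let $j'$ have the largest score in $\mathcal C_{k+1}$. The gap $G^*=(Z_{j'},Z_j)$ is a candidate, and $D_j-D_{j'}\ge\Delta$. If $k=K$, take $G^*=(-\infty,Z_j)$. This gap wins whenever rule (i) applies, so the bounds below that involve $j'$ are then not needed.

It suffices to show that $G^*$ wins every comparison in which it takes part.

*A rival above $G^*$.* Let the rival be $G'=(z',z'')$, so that $z=Z_j$. By (E2), there are two cases.

(a) Suppose that $R_j>0$ and $z''\le D_j-R_j$. Then $|e_j|>R_j$ and
$$z'-z+|G'|=z''-Z_j\le|e_j|-R_j\le E_j\le B,$$
so rule (i) applies. We have $|G^*|\ge\Delta-|e_j|-|e_{j'}|$. Using (E3) for the pair $(j,j')$, we obtain
$$|G^*|-|G'|\ge\Delta-\Big\{2\sqrt{E_j^2+R_j^2}-R_j+\sqrt{A^2-E_j^2}\Big\}.$$
The expression in braces is convex in $R_j$, and (E1) gives $0\le R_j\le\sqrt{A^2-E_j^2}$. At the right endpoint it equals $2A$. At the left endpoint it equals $2E_j+\sqrt{A^2-E_j^2}\le B+H$. Both values are less than $\Delta$. Hence $G^*$ is the longer gap, and it wins.

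(b) Suppose that $R_j=0$ or $D_j+R_j\le z'$. Since $z\ge D_j-R_j-E_j$, in either event
$$z'\ge(z+z')/2\ge D_j-E_j.\tag{7}$$
Let $i\in\mathcal C_k$ have score $M$. Then $i\ne j$, and $D_j\ge D_i-\tau\ge M-|e_i|-\tau$. By (6) and (7), the midpoint is at least $M-\tau-H$. So $G^*$ wins if rule (ii) applies.

Moreover, (6) and (7) give
$$z'-z+|G^*|=z'-Z_{j'}\ge\Delta-E_j-|e_{j'}|\ge\Delta-H>B.$$
Thus rule (i) can apply only if $|G'|<|G^*|$, and then $G^*$ wins again.

*A rival below $G^*$.* Now $k<K$, the rival is $G=(z'',z)$, and $z'=Z_{j'}$. If $R_{j'}>0$ and $D_{j'}+R_{j'}\le z''$, the argument in (a) applies after reflecting the line and exchanging $j$ and $j'$.

Otherwise (E2) gives $R_{j'}=0$ or $z\le D_{j'}-R_{j'}$. As in (7), it follows that $z\le(z+z')/2\le D_{j'}+E_{j'}$. We have $D_{j'}\le D_k^*-\tau-\Delta$ and $D_k^*\le M+|e_{v_k}|$. By (E4),
$$(z+z')/2\le M-\tau-\Delta+|e_{v_k}|+E_{j'}\le M-\tau-\Delta+\sqrt2B<M-\tau-H.$$
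So $G^*$ wins under rule (ii). Finally,
$$z'-z+|G^*|=Z_j-z\ge\Delta-|e_j|-E_{j'}\ge\Delta-H>B,$$
so it wins under rule (i) as well. Induction on $k$ completes the proof. ∎

**Lemma 2.** Let $s=1$ and $\rho^2=26\eta(a+\eta)$. There is an event of probability at least $1-\alpha$, determined by $\boldsymbol\xi$, with the following property. Whenever $\|\boldsymbol r\|_\infty\le\eta$, conditions (E1)–(E4) hold for suitable radii, with $A^2=a^2+\rho^2$, $B^2=b^2+\rho^2$ and $\gamma=4\eta$.

*Proof.* The numerical bounds below use $a\ge\sqrt{2\log4}>1.66$.

*Step 1: the largest error.* Except with probability $qe^{-(a+1)^2/2}\le\alpha/8$, we have $\|\boldsymbol\xi\|_\infty\le a+1$. Then $|e_i|\le a+2\eta\le A$, which is (E1). We also have
$$e_i^2\le\xi_i^2+2\eta a+3\eta^2.\tag{8}$$

*Step 2: the radii.* Divide each cluster into bins according to the value of $\lfloor D_i/\eta\rfloor$. For a nonempty bin $\mathcal B$, set
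$$T_{\mathcal B}=\sqrt{2\log|\mathcal B|}\le a,\qquad R_{\mathcal B}=\Big(\sqrt{(T_{\mathcal B}^2-4a)_+}-4\eta\Big)_+ ,$$
and let $R_j=R_{\mathcal B}$ for $j\in\mathcal B$.

If $R_{\mathcal B}>0$, then $R_{\mathcal B}+4\eta\le a$ and $T_{\mathcal B}^2-R_{\mathcal B}^2=4a+4\eta(2R_{\mathcal B}+4\eta)$. If $R_{\mathcal B}=0$, then $T_{\mathcal B}^2\le4a+\min(16\eta^2,a^2)\le4a+4\eta a$. In both cases,
$$T_{\mathcal B}^2\le R_{\mathcal B}^2+12\eta a.\tag{9}$$

*Step 3: large bins leave no gaps.* Fix a bin with $R=R_{\mathcal B}>0$. Consider the cells $[l\eta,(l+1)\eta]$, $l\in\mathbb Z$, that are contained in $[D_j-R-3\eta,D_j+R+3\eta]$ for some $j\in\mathcal B$. There are at most $2a$ such cells.

Every point of such a cell is within $R+4\eta$ of every $D_i$ with $i\in\mathcal B$. Hence the probability that the cell contains none of the points $D_i+\xi_i$, $i\in\mathcal B$, is at most
$$\exp\{-|\mathcal B|\varphi(R+4\eta)\}=\exp\{-e^{2a}/\sqrt{2\pi}\}.$$
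There are at most $q=\alpha e^{a^2/2}$ bins. So all these cells are occupied, except with probability at most
$$2a\,\alpha\exp\{a^2/2-e^{2a}/\sqrt{2\pi}\}\le\alpha/8.$$

Suppose that a gap longer than $4\eta$ meets $(D_j-R,D_j+R)$. It then contains a closed interval of length $4\eta$ that also meets this set. The middle half of that interval contains one of the cells. Since the cell is occupied and $|r_i|\le\eta$, the gap contains a score. This contradiction proves (E2).

*Step 4: pairs of errors.* Call a bin an *edge bin* if it contains a vertex whose metric is within $2(a+2\eta)$ of the largest or smallest metric in its cluster. Each cluster has at most $4a+12$ edge bins. On the event of Step 1, every extreme vertex lies in an edge bin.

For an edge bin $\mathcal B$ and a vertex $i$, let
$$F_{\mathcal B,i}=\max_{j\in\mathcal B\setminus\{i\}}(\xi_j^2-T_{\mathcal B}^2)_+,$$
with an empty maximum equal to zero. A union bound gives $P(F_{\mathcal B,i}>x)\le e^{-x/2}$ for $x\ge0$. The variable $\xi_i^2$ satisfies the same bound and is independent of $F_{\mathcal B,i}$. Comparison with a sum of two independent exponential variables gives
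$$P(F_{\mathcal B,i}+\xi_i^2>x)\le(1+x/2)e^{-x/2}.$$

For edge bins $\mathcal B\subset\mathcal C_k$, apply this bound in two ways:

- with $x=a^2+10a$, to all $i\in\mathcal C_{k-1}\cup\mathcal C_k\cup\mathcal C_{k+1}$, which gives at most $3q(4a+12)$ pairs in total;
- with $x=b^2+10a$, to $i=v_{k-1}$, which gives at most $K(4a+12)$ pairs in total.

The total exceptional probability is at most
$$4\alpha(4a+12)(1+a^2/2+5a)e^{-5a}\le\alpha/4 .$$
By (8) and (9), for $j\in\mathcal B\setminus\{i\}$,
$$E_j^2+e_i^2\le F_{\mathcal B,i}+\xi_i^2+16\eta a+6\eta^2 .$$
Since $10a+16\eta a+6\eta^2\le\rho^2$, conditions (E3) and (E4) follow. ∎

We now prove the theorem. Rescale so that $s=1$, work on the event of Lemma 2, and assume (2). Let $A$, $B$ and $\gamma$ be the values computed by the algorithm. Since $\hat s\ge1$, conditions (E1)–(E3) hold for these values. Also, (2) implies $\Delta>2A$.

The scores of each cluster fit in an interval of length $\tau+2A$, so $\hat N\le K$. On the other hand,
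$$Z_{v_k}-Z_{v_{k+2}}\ge2(\tau+\Delta)-2A>\tau+2A.$$
An interval of length $\tau+2A$ therefore contains at most two of the scores $Z_{v_k}$, and $K\le2\hat N$. Hence $K\le\hat K\le2K$, and (E4) holds as well.

Finally, $B\le A$ and $(B/\hat s)^2\le b^2+2\log2+\rho^2\le b^2+27\eta(a+\eta)$. By (5),
$$\Psi(A,B)+\gamma\le\hat s\Big\{\Psi(a,b)+(\sqrt{216}+4)\sqrt{\eta(a+\eta)}\Big\}<\Delta .$$
Lemma 1 now applies. ∎

### Proof of Corollary 1

Take an auxiliary standard normal vector $\boldsymbol\xi$ and $s=n^{-1/2}$. On $\{\hat{\mathcal S}=\mathcal S\}$, set $\boldsymbol r=\hat{\boldsymbol D}-\boldsymbol D-s\boldsymbol\xi$, and set $\boldsymbol r=\boldsymbol 0$ elsewhere. Then $P(\|\boldsymbol r\|_\infty>s\eta_n)\to0$. The margin is fixed and positive, while the margin required in (2) tends to zero. Theorem 1 gives the result. ∎

### Proof of Theorem 2

The upper bound is Theorem 1 with $\boldsymbol r=\boldsymbol 0$, $\hat s=s$ and $\eta=1$, because $\sqrt{a+1}=o(a)$.

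The lower bound follows from the next lemma, which is also used for Theorem 3. Concealing a raised coordinate in a crowd is a classical device (Ingster, 1997). Mason et al. (2020) use a related idea for $\tau$-good arms.

**Lemma 3.** Fix $\theta\in(0,1)$, and assume the hypotheses of Theorem 2 with $s=1$. For all large $a$, there are a fixed vector $\boldsymbol t$ and a random vector $\boldsymbol h$ with the following properties.

1. The entries of $\boldsymbol t$ have range at most $3K\tau$, and $\|\boldsymbol h\|_\infty\le2a$.
2. The vector $\boldsymbol t+\boldsymbol h$ always has at most $K$ clusters and margin at least $(1-\theta)\Psi(a,b)$.
3. Any procedure that observes $\boldsymbol h+\boldsymbol\xi$, with $\boldsymbol\xi$ an independent standard normal vector, fails to recover the clusters of $\boldsymbol t+\boldsymbol h$ with probability at least $1-e^{-4\alpha}\ge1.7\alpha$.

*Proof.* *Case 1: $\Psi(a,b)=2a$.* Take $\boldsymbol t=(\tau,0,\dots,0)$ and $h_1=0$. Let $h_2,\dots,h_q$ be independent and uniform on $\{0,-2(1-\theta)a\}$. The first two properties are immediate.

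The clusters determine $\boldsymbol h$. The probability of success is therefore at most $\{1-\bar\Phi((1-\theta)a)\}^{q-1}$. Since $q=\alpha e^{a^2/2}$, this is at most $e^{-4\alpha}$ for large $a$.

*Case 2: $\Psi(a,b)=H(a,b)+\sqrt2b>2a$.* As $H(a,b)\le\sqrt2a$, we have $b\ge0.4a$. Set
$$y=\min(b,a/\sqrt2),\quad x=\sqrt{a^2-y^2},\quad y'=(1-\theta)y,\quad w=(1-\theta)b/\sqrt2,$$
and put $u=x+w$ and $d=y'+w$. Then $u,d\le2a\le\tau$ and $(1-\theta)\Psi(a,b)\le u+d\le3a$.

Let $m=\lfloor K/2\rfloor\ge K/3$ and $N=\lfloor q/m\rfloor-1$. Then $2q/(3K)\le N\le3q/K$, so $N\asymp e^{(a^2-b^2)/2}$.

The vector $\boldsymbol t$ consists of $m$ blocks whose origins are $2\tau+7a$ apart. Relative to its origin, each block has a crowd of $N$ vertices at level $\tau$ and one probe at level $0$. Any leftover vertices stay at level $\tau$ in the first block.

Independently, each block is in state 0 or state 1 with equal probability.

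- In state 0 it is unchanged and forms one cluster.
- In state 1, a uniformly chosen member of the crowd is raised by $u$ and the probe is lowered by $d$. The crowd and the probe then form two clusters with margin $u+d$.

This defines $\boldsymbol h$. Vertices in different blocks are at least $\tau+3a$ apart, and the range of $\boldsymbol t$ is at most $m(2\tau+7a)\le3K\tau$. So the first two properties hold, and the clusters determine all the states.

Let $P_0$ and $P_1$ be the laws of $\boldsymbol h+\boldsymbol\xi$ on one block in the two states. Denote the crowd coordinates by $z_1,\dots,z_N$ and the probe coordinate by $z_0$. Consider the event
$$F=\Big\{\max_{1\le i\le N}z_i\ge x,\ z_0\le-y'\Big\}.$$
Since $x^2\ge a^2-b^2$ and $x\ge a/\sqrt2$, we have $N\varphi(x+1)\le1$ for large $a$. Therefore
$$P_0(F)\ge\tfrac12N\varphi(x+1)\varphi(y'+1)=Ne^{-(x^2+y'^2)/2-O(a)} .$$
On $F$,
$$\frac{dP_1}{dP_0}=\frac1N\sum_{i=1}^Ne^{uz_i-u^2/2}\;e^{-dz_0-d^2/2}\ \ge\ \frac1Ne^{(x^2+y'^2)/2-w^2}.$$
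Using $x^2+y^2=a^2$ and $y\le b$, we obtain
$$\int\min(dP_0,dP_1)\ge e^{-O(a)}\min\big\{Ne^{-(x^2+y'^2)/2},\,e^{-w^2}\big\}\ge e^{-b^2/2+\theta y^2/2-O(a)} .$$

Since $y\ge0.4a$ and $e^{-b^2/2}=\alpha/K$, the right side is at least $24\alpha/K$ for large $a$. The Bayes error for the state of one block is thus at least $12\alpha/K$. By independence, all the states are identified with probability at most $e^{-12m\alpha/K}\le e^{-4\alpha}$. ∎

Since $\theta$ is arbitrary, Theorem 2 follows. ∎

### Proof of Proposition 1

Let $s=1$. The maximum of between $\lfloor q/2\rfloor$ and $q$ independent standard normal variables is $(1+o_P(1))a$.

If $t\le(2-\theta/2)a$, place half of the metrics at $0$ and the rest at $\tau$. There is one cluster. The scores have range $\tau+(2+o_P(1))a$, so rule (3) splits it.

If $t>(2-\theta/2)a$, place one metric at $\tau+(3-\theta)a$ and the rest at $0$. The largest score of the second cluster is within $\tau+(2-\theta+o_P(1))a$ of the overall maximum. Rule (3) therefore puts it in the first cluster. ∎

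### Proof of Theorem 3

We use two published facts.

- The singular values of an $n\times q$ standard Gaussian matrix lie in $[\sqrt n-\sqrt q-t,\ \sqrt n+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- Under (R2), there are universal constants $c_1,c_2>0$ such that, with probability at least $1-c_1e^{-c_2n}$,
$$\|\boldsymbol X\boldsymbol v\|_2/\sqrt n\ge\tfrac14\|\boldsymbol\Sigma^{1/2}\boldsymbol v\|_2-9\sqrt{\Lambda\log p/n}\,\|\boldsymbol v\|_1\quad\text{for all }\boldsymbol v\tag{10}$$
(Raskutti, Wainwright and Yu, 2010, Theorem 1).

**Proof of [1].** Call an event *likely* if its complement has probability $o(\alpha)$, uniformly over the models. Write $o_*(1)$ for a quantity that is likely to be smaller in absolute value than any fixed positive number. By (R4), $e^{-cn}=o(\alpha)$ for every fixed $c>0$.

*Selection.* We follow the standard argument of Bickel, Ritov and Tsybakov (2009). Conditionally on $\boldsymbol\epsilon$, the entries of $\boldsymbol X'\boldsymbol\epsilon$ are centered Gaussian with variance at most $\Lambda\|\boldsymbol\epsilon\|_2^2$. By (R3) and a union bound, it is likely that $\|\boldsymbol X'\boldsymbol\epsilon/n\|_\infty\le\mu/2$.

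On this event, the Lasso error $\boldsymbol v$ satisfies
$$\|\boldsymbol X\boldsymbol v\|_2^2/n\le3\mu\|\boldsymbol v_{\mathcal S}\|_1-\mu\|\boldsymbol v_{\mathcal S^c}\|_1.$$
Hence $\|\boldsymbol v\|_1\le4\sqrt q\|\boldsymbol v\|_2$, and (10) gives $\|\boldsymbol v\|_2=O(\mu\sqrt q)=o(1)$. Thus $\hat{\mathcal S}=\mathcal S$ is likely. It remains to analyze the procedure computed with $\mathcal S$ in place of $\hat{\mathcal S}$. No conditioning on the selection event is involved.

*Reduction to Gaussian errors.* The procedure depends on the data only through the Gram matrix of $(\boldsymbol X,\boldsymbol\epsilon)$. By rotational invariance of $\boldsymbol X$, the law of this matrix is unchanged if $\boldsymbol\epsilon$ is replaced by $\tilde\sigma\boldsymbol g$. Here $\boldsymbol g\sim N(\boldsymbol 0,\boldsymbol I_n)$ is independent of $(\boldsymbol X,\boldsymbol\epsilon)$, and $\tilde\sigma=\|\boldsymbol\epsilon\|_2/\|\boldsymbol g\|_2$. After this replacement,
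$$\boldsymbol d:=\hat{\boldsymbol\beta}-\boldsymbol\beta_{\mathcal S}=\tilde\sigma\,\boldsymbol\Omega^{1/2}\boldsymbol\xi^0,$$
where $\boldsymbol\xi^0=\boldsymbol\Omega^{1/2}\boldsymbol X_{\mathcal S}'\boldsymbol g$ is standard normal given $\boldsymbol X$.

By (R3), chi-square tail bounds and the singular value bound, each of $\tilde\sigma/\sigma-1$, $\hat\sigma/\sigma-1$ and $(n\lambda\omega-1)_+$ is $o_*(1)$.

*Representation of the scores.* With independent standard normal vectors $\boldsymbol\zeta$ and $\boldsymbol\zeta'$, realize (4) as
$$Z_i=\hat D_i+\hat\sigma\Big\{\hat\ell_i\,[(\omega\boldsymbol I-\boldsymbol\Omega)^{1/2}\boldsymbol\zeta]_i+\sqrt{\omega(q^2L^2-\hat\ell_i^2)}\,\zeta_i'\Big\}.$$
Let $\ell_i=\sum_{j\ne i}\partial_1f(\beta_i,\beta_j)$ and $s=qL\sigma\sqrt\omega$. Define $\boldsymbol\xi$ by
$$s\xi_i=\sigma\Big\{\ell_i\,[\boldsymbol\Omega^{1/2}\boldsymbol\xi^0+(\omega\boldsymbol I-\boldsymbol\Omega)^{1/2}\boldsymbol\zeta]_i+\sqrt{\omega(q^2L^2-\ell_i^2)}\,\zeta_i'\Big\}.$$
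Given $\boldsymbol X$, the vector in square brackets is $N(\boldsymbol 0,\omega\boldsymbol I)$. Hence $\boldsymbol\xi$ is exactly standard normal.

We now bound $\boldsymbol r=\boldsymbol Z-\boldsymbol D-s\boldsymbol\xi$. Any $q$ centered Gaussian variables of variance at most one are likely to be bounded by $2a$, because $qe^{-2a^2}=o(\alpha)$. This applies to the coordinates of $\omega^{-1/2}\boldsymbol\Omega^{1/2}\boldsymbol\xi^0$, of $\omega^{-1/2}(\omega\boldsymbol I-\boldsymbol\Omega)^{1/2}\boldsymbol\zeta$ and of $\boldsymbol\zeta'$.

In particular, it is likely that $\|\boldsymbol d\|_\infty\le2a\tilde\sigma\sqrt\omega$, and this bound is $o_*(1)$. Uniform continuity of $\nabla f$ near $I\times I$ gives, uniformly in $i$, that $\hat\ell_i-\ell_i=q\,o_*(1)$ and
$$\hat D_i-D_i=\ell_id_i+\sum_{j\ne i}\partial_2f(\beta_i,\beta_j)d_j+q\|\boldsymbol d\|_\infty\,o_*(1).$$

Given $\boldsymbol X$, the middle sum is $\tilde\sigma$ times a centered Gaussian variable of variance at most $\omega qL^2$. Its maximum over $i$ is therefore likely to be $O(sa/\sqrt q)$.

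The other terms of $\boldsymbol r$ come from replacing $\tilde\sigma$ and $\hat\sigma$ by $\sigma$, and $\hat\ell_i$ by $\ell_i$. Each is $sa\,o_*(1)$, by the preceding bounds and the inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. As $q\to\infty$, we conclude that $\|\boldsymbol r\|_\infty=sa\,o_*(1)$.

*Conclusion.* For fixed $\delta$, it is likely that $\|\boldsymbol r\|_\infty\le s\eta$ and $s\le\hat s\le(1+2\delta)s_*$. By (5), using level $\alpha/2$ changes $\Psi(a,b)$ by $O(1)$. The margin required in (2) is therefore at most
$$(1+2\delta)s_*\Big\{\Psi(a,b)+\big(19\sqrt{\delta(1+\delta)}+o(1)\big)a\Big\}.$$
Since $\Psi(a,b)\ge2a$, this is less than $(1+\theta)s_*\Psi(a,b)$ when $\delta$ is small. Theorem 1, applied conditionally on $\boldsymbol X$, bounds the failure probability by $\alpha/2+o(\alpha)$.

**Proof of [2].** We embed the construction of Lemma 3 in the network. Fix $\mathcal S$, let $\boldsymbol\Sigma=\lambda\boldsymbol I$, and take $\theta<1/40$. It suffices to obtain a margin of $(1-O(\theta))s_*\Psi(a,b)$, where the implied constant is absolute.

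*A region of nearly maximal slope.* Choose $(x_0,y_0)\in I\times I$ with $|\partial_1f(x_0,y_0)|=L$. The function $f(\cdot,y_0)$ is strictly monotone near $x_0$. Hence there are a nondegenerate compact interval $J\subset I$, a sign $\varsigma\in\{-1,1\}$ and a constant $c_0>0$ such that
$$\varsigma\,\partial_1f(x,y_0)\ge(1-\theta)L,\qquad|f(x,y_0)-f(y_0,y_0)|\ge c_0\qquad(x\in J).$$

Choose $\mathcal A\subset\mathcal S$ of size $q'=\lfloor\varrho q\rfloor$, where $\varrho\in(0,\theta]$ is a small constant. We consider vectors with $\beta_i\in J$ on $\mathcal A$ and $\beta_i=y_0$ on $\mathcal S\setminus\mathcal A$. Define
$$\Gamma_{\boldsymbol\beta}(x)=\sum_{j\in\mathcal S}f(x,\beta_j)-f(x,x),$$
so that $D_i=\Gamma_{\boldsymbol\beta}(\beta_i)$. For large $q$,
$$|\varsigma\,\Gamma_{\boldsymbol\beta}'(x)-qL|\le4\theta qL\qquad(x\in J).\tag{11}$$

We also have
$$\Gamma_{\boldsymbol\beta}(x)-\Gamma_{\boldsymbol\beta}(y_0)=(q-q')\{f(x,y_0)-f(y_0,y_0)\}+O(q'+1).$$
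For small $\varrho$, this difference has constant sign on $J$ and absolute value at least $c_0q/2$. Since $\tau+s_*a=o(q)$, the set $\mathcal S\setminus\mathcal A$ forms one separate cluster. Its separation from the others exceeds the margin we need.

*The prior.* Put
$$\nu=\frac{\sigma}{(1+\theta)\sqrt{n\lambda}},\qquad s'=qL\nu=\frac{s_*}{1+\theta},\qquad\tau'=\frac{\tau}{s'}-20\theta a,$$
$$K'=\min\Big\{K-1,\ q',\ \Big\lfloor\frac{qL|J|}{12\tau}\Big\rfloor\Big\}.$$
By (R5), for large $n$ we have $\tau'\ge2a$, $K'\ge2$ and $K'\asymp K$. Let $a'$ and $b'$ correspond to $(q',K',\alpha)$. Then $a'\le a$, and (5) gives $\Psi(a',b')\ge\Psi(a,b)-O(1)$.

Take $\boldsymbol t$ and $\boldsymbol h$, indexed by $\mathcal A$, from Lemma 3 with parameters $(q',K',\tau',\alpha)$. Center $\boldsymbol t$ so that $|s't_i|\le qL|J|/8$ for all $i$.

Let $x_c$ be the midpoint of $J$. By (11), for each $\boldsymbol\beta_{\mathcal A}\in J^{\mathcal A}$ and each $i\in\mathcal A$, the equation
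$$\Gamma_{\boldsymbol\beta}(x_i)=\Gamma_{\boldsymbol\beta}(x_c)+s't_i$$
has a unique solution $x_i\in J$. This solution is within $|J|/4$ of $x_c$ and depends continuously on $\boldsymbol\beta_{\mathcal A}$. By Brouwer's theorem, the map $\boldsymbol\beta_{\mathcal A}\mapsto(x_i)_{i\in\mathcal A}$ has a fixed point $\boldsymbol\beta^0$. Its metrics on $\mathcal A$ are $s'\boldsymbol t$ plus a constant.

Now set $\beta_i=\beta_i^0+\varsigma\nu h_i$ for $i\in\mathcal A$. These values lie in $J$ for large $n$, because $\nu a\to0$. Write
$$D_i(\boldsymbol\beta)-D_i(\boldsymbol\beta^0)=\{\Gamma_{\boldsymbol\beta}(\beta_i)-\Gamma_{\boldsymbol\beta}(\beta_i^0)\}+\{\Gamma_{\boldsymbol\beta}(\beta_i^0)-\Gamma_{\boldsymbol\beta^0}(\beta_i^0)\}.$$
By (11), the first term is within $4\theta s'|h_i|$ of $s'h_i$. The second has absolute value at most $q'L\nu\|\boldsymbol h\|_\infty\le\theta s'\|\boldsymbol h\|_\infty$. Up to a common constant, the metrics on $\mathcal A$ are therefore within $10\theta s'a$ of $s'(\boldsymbol t+\boldsymbol h)$.

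It follows that the metrics in each $\tau'$-cluster of $\boldsymbol t+\boldsymbol h$ have range at most $s'(\tau'+20\theta a)=\tau$. The largest metrics of consecutive such clusters differ by at least
$$\tau+s'\{(1-\theta)\Psi(a',b')-40\theta a\}>\tau.$$
These sets are thus exactly the $\tau$-clusters of $\boldsymbol D$ within $\mathcal A$. We conclude that $K(\boldsymbol D)\le K'+1\le K$ and $\Delta(\boldsymbol D)\ge(1-O(\theta))s_*\Psi(a,b)$.

*Comparison of experiments.* With probability tending to one,
$$\lambda_{\max}(\boldsymbol X_{\mathcal S}'\boldsymbol X_{\mathcal S})\le(1+\theta)^2n\lambda.$$
Condition on such an $\boldsymbol X$. The least squares estimator on $\mathcal S$ is sufficient. Its law is $N(\boldsymbol\beta_{\mathcal S},\sigma^2\boldsymbol\Omega)$, and $\sigma^2\boldsymbol\Omega\succeq\nu^2\boldsymbol I$.

The data can therefore be simulated from a $N(\boldsymbol\beta_{\mathcal S},\nu^2\boldsymbol I)$ observation, and hence from $\boldsymbol h+\boldsymbol\xi$, without knowledge of $\boldsymbol h$. By Lemma 3, every procedure has average failure probability at least $(1-o(1))\,1.7\alpha>\alpha$ under this prior. ∎

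## References

Al Marjani, A., Kocák, T., and Garivier, A. (2022), "On the complexity of all ε-best arms identification," arXiv:2202.06280.

Behdin, K., Benbaki, R., Radchenko, P., and Mazumder, R. (2026), "Modeling with categorical features via exact fusion and sparsity regularisation," arXiv:2603.25854.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009), "Simultaneous analysis of Lasso and Dantzig selector," *The Annals of Statistics*, 37, 1705–1732.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018), "Variable selection with Hamming loss," *The Annals of Statistics*, 46, 1837–1875.

Davidson, K. R., and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 317–366.

Ingster, Yu. I. (1997), "Some problems of hypothesis testing leading to infinitely divisible distributions," *Mathematical Methods of Statistics*, 6, 47–69.

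Ke, Z. T., Fan, J., and Wu, Y. (2015), "Homogeneity pursuit," *Journal of the American Statistical Association*, 110, 175–194.

Mason, B., Jain, L., Tripathy, A., and Nowak, R. (2020), "Finding all ε-good arms in stochastic bandits," arXiv:2006.08850.

Park, B. W., Vidyashankar, A. N., and McElroy, T. S. (2024), "Grouping predictors via network-wide metrics," arXiv:2405.02715.

Raskutti, G., Wainwright, M. J., and Yu, B. (2010), "Restricted eigenvalue properties for correlated Gaussian designs," *Journal of Machine Learning Research*, 11, 2241–2259.

Wang, W., Wu, S., Zhu, Z., Zhou, L., and Song, P. X.-K. (2024), "Supervised homogeneity fusion: a combinatorial approach," *The Annals of Statistics*, 52; arXiv:2201.01036.
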